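# Discrimination power of quantum detectors used in a hypothesis-dependent order

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a quantum detector is used many times to tell two hypotheses apart, neither entanglement nor feedback improves on the error exponent of i.i.d. inputs. We show that this limit relies on the detectors being used in the same order under both hypotheses. We let the state preparer, who has feedback, address $n$ identical detectors in an order determined by the hypothesis, while the receiver sees only their final readings. For every detector with finitely many outcomes we determine the optimal exponent of the averaged error probability exactly. It is a single-letter minimum of the mean of two Rényi radii of conjugate orders. We characterize when it exceeds the fixed-order exponent, and show that finitely many detectors give zero error exactly when every POVM element is singular. Two trine detectors already suffice. We also solve the covariant rank-one measurement in every dimension. For a qubit its exponent rises from $\log(4/\pi)$ to $1-\log 2$.

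---

An imperfect detector can be made reliable by repetition. One spreads the information over many systems, measures each of them, and processes the readings. The rate at which the error then falls is a figure of merit of the device, and it is natural to ask which resources can improve it.

Hirche, Hayashi, Bagan and Calsamiglia [1] called this rate the discrimination power. Building on Hayashi's theorem on classical channel discrimination [2], they proved that i.i.d. inputs attain it even when entangled inputs and feedback are allowed. Salek, Hayashi and Winter [3] extended the statement about feedback to channels with quantum outputs, for senders without quantum memory. For finitely many uses, Linden and Skrzypczyk [4] studied how to build good measurements from bad ones. Byrne, Linden and Skrzypczyk [5] showed that adaptivity helps for some detectors, but never for the trine. In the different problem of identifying an unknown channel, relaxing the order of operations is known to give an advantage [6, 7].

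In this letter we ask how far the limit of Ref. [1] can be improved when the order in which the detectors are used may depend on the hypothesis. This enlarges the model of Ref. [1], so there is no conflict with its theorem. The order is hidden from the receiver and carries no information by itself: if the readings do not depend on the input state, no order lets anything through. Nevertheless, for some detectors it removes the error altogether. We find the optimal rate by proving a lower bound on the error and constructing a protocol that meets it.

Let us first recall the known result. A detector is a POVM $\{E_1,\dots,E_m\}$ of nonzero operators on $\mathbb C^d$. The outcome distributions $P(k)=\mathrm{tr}(E_k\rho)$ form a compact convex set $\mathcal K$. The rate found in Ref. [1] is the largest Chernoff information between two members of $\mathcal K$. In terms of the relative entropy $D$, with natural logarithms, it is

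$$
\zeta_{\rm CB}=\max_{P,Q\in\mathcal K}\ \min_R\ \max\{D(R\|P),D(R\|Q)\}. \tag{1}
$$

Here and below $R$ ranges over all distributions on $\{1,\dots,m\}$.

Now suppose that Alice has $n$ labelled copies of the detector and knows which of two equiprobable hypotheses, $H_0$ or $H_1$, holds. Under $H_h$ she feeds the detectors in an order $\prec_h$ that depends only on $h$, and she learns each outcome before preparing the next state. Afterwards Bob collects the readings $\mathbf k=(k_1,\dots,k_n)$. They are indexed by label and carry no time stamps. Their distribution is

$$
P^h(\mathbf k)=\prod_{i=1}^n P^h_i(k_i), \tag{2}
$$

where $P^h_i\in\mathcal K$ is a function of the readings $k_j$ with $j\prec_h i$. As in Ref. [1], this form covers entangled inputs, quantum memory and randomized preparations, because the input of a detector conditioned on the earlier readings is a density matrix. We write $p_n$ for the infimum of Bob's error probability $\frac12\sum_{\mathbf k}\min\{P^0(\mathbf k),P^1(\mathbf k)\}$ over all such protocols.

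The trine shows that the new freedom matters. Its elements are $E_k=\frac23|e_k\rangle\langle e_k|$, with three Bloch vectors $120^\circ$ apart. Any two of its outcome distributions have total variation distance at most $2/3$, so $\zeta_{\rm CB}\le\log3$. Alice can *exclude* outcome $k$ by sending the state orthogonal to $|e_k\rangle$. Take $n=2$.

- Under $H_0$ she starts with detector 1 and excludes outcome 3. At detector 2 she then excludes $3-k_1$. The possible readings are $11,22,13,23$.
- Under $H_1$ she starts with detector 2 and excludes outcome 3. At detector 1 she then excludes $k_2$. The possible readings are $21,12,31,32$.

The two lists are disjoint, and hence $p_2=0$.

To state the general answer we need the Rényi divergences $D_\gamma(R\|P)=\frac1{\gamma-1}\log\sum_kR(k)^\gamma P(k)^{1-\gamma}$. They are nondecreasing in $\gamma$, with $D_1=D$ and $D_\infty(R\|P)=\log\max_k R(k)/P(k)$ [8]. The Rényi radius of the detector around $R$ is

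$$
r_\gamma(R)=\sup_{P\in\mathcal K}D_\gamma(R\|P).
$$

Our main result is that, *for every detector with finitely many outcomes,*

$$
\lim_{n\to\infty}-\frac1n\log p_n=\zeta_{\rm ord}:=\min_R\ \min_{\substack{1/\alpha+1/\beta=2\\ 1/2\le\alpha\le1}}\frac{r_\alpha(R)+r_\beta(R)}2 . \tag{3}
$$

Both sides may be infinite. Only the set $\mathcal K$ enters, so Eq. (3) also holds for classical discrete memoryless channels.

We first prove that no protocol does better than Eq. (3). The two hypotheses have no common time direction, so an induction over the uses of the detector is not available. Instead we build a string that is likely under both by letting the two orders take turns.

Fix $R$ and $1/2<\alpha<1$ such that $\zeta:=(r_\alpha+r_\beta)/2$ is finite. By Lemma 1 in the appendix it is enough to treat such choices. Put $\lambda=\alpha/(1-\alpha)=\beta/(\beta-1)>1$. Since $r_\beta<\infty$, all $P\in\mathcal K$ are uniformly bounded away from zero on the support of $R$, and we work on this support. Define the distributions $V_P\propto R^\alpha P^{1-\alpha}$ and $W_P\propto R^\beta P^{1-\beta}$. They satisfy

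$$
\log\frac RP=D_\alpha(R\|P)-(\lambda+1)\log\frac{V_P}R=D_\beta(R\|P)+(\lambda-1)\log\frac{W_P}R .
$$

Set $\xi_P=\frac12(r_\beta-r_\alpha)+\lambda\log(V_P/R)$. For all $P,Q\in\mathcal K$ we obtain, outcome by outcome,

$$
\log\frac{V_P}P\le\zeta-\xi_P,\qquad \log\frac{V_P}Q\le\zeta+\xi_P+(\lambda-1)\log\frac{W_Q}{V_P}. \tag{4}
$$

The function $\xi_P$ has nonnegative mean under $V_P$, and $|\xi_P|\le C$ for a constant $C$ independent of $P$.

Given a protocol, write $V_i^h,W_i^h,\xi_i^h$ for these objects at $P=P_i^h$. We fill the $n$ positions of a random string in at most $q=\lceil\sqrt n\rceil$ rounds. A round of type $h$ takes the first $q$ empty positions in the order $\prec_h$, or all that remain, and draws each $k_i$ in turn from $V_i^h$. This is well defined because all $\prec_h$-predecessors of $i$ are filled by then. Let $A_h$ be the set of positions filled so far in rounds of type $h$, and let

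$$
\Delta=\sum_{i\in A_0}\xi_i^0(k_i)-\sum_{i\in A_1}\xi_i^1(k_i).
$$

The next round has type 0 if $\Delta\le0$, and type 1 otherwise. The product of $\Delta$ and its expected increment is then never positive. Each round therefore increases $\mathbb E\Delta^2$ by at most $C^2q^2$, and at the end $|\Delta|\le2Cq^{3/2}$ with probability at least $3/4$.

The finished string has distribution $M(\mathbf k)=\prod_{A_0}V_i^0(k_i)\prod_{A_1}V_i^1(k_i)$, where the partition $(A_0,A_1)$ is a function of $\mathbf k$. Summing Eq. (4) gives

$$
\log\frac{M(\mathbf k)}{P^0(\mathbf k)}\le n\zeta-\Delta+(\lambda-1)\log Z,\qquad Z=\prod_{i\in A_1}\frac{W_i^0(k_i)}{V_i^1(k_i)} . \tag{5}
$$

For each *fixed* partition, $\prod_{A_0}V_i^0\prod_{A_1}W_i^0$ is a probability distribution, since all its factors respect the single order $\prec_0$. The sequence of round types determines the partition, so at most $2^q$ partitions occur. Hence $\mathbb E_MZ\le2^q$, and $Z\le2^{q+3}$ with probability at least $7/8$.

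The same argument applies to $P^1$, with the sign of $\Delta$ reversed. On a set of $M$-probability at least $1/2$, both $P^0$ and $P^1$ are thus at least $Me^{-n\zeta-O(n^{3/4})}$. We conclude that

$$
p_n\ge e^{-n\zeta-O(n^{3/4})},
$$

which is the converse half of Eq. (3).

The matching protocol is constructed in the appendix. It groups the detectors into blocks, which Alice visits from left to right under $H_0$ and from right to left under $H_1$. Each strategy encodes a description of its past readings in its later inputs. If a string is plausible under $H_0$, these descriptions survive in it. The strategy for $H_1$ arrives from the other side, so it meets each description *before* the readings described, and it chooses states that make those readings unlikely.

Let us turn to the consequences of Eq. (3). The choice $\alpha=\beta=1$ gives $U=\min_Rr_1(R)$. By the minimax theorem this is the zero-rate sphere-packing exponent, also called the umlaut information [9]. Since i.i.d. protocols are admissible, $r_\alpha\ge0$ and $r_\beta\ge U$, we have

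$$
\max\{\zeta_{\rm CB},U/2\}\le\zeta_{\rm ord}\le U . \tag{6}
$$

Lemma 2 shows that $\zeta_{\rm ord}>\zeta_{\rm CB}$ *if and only if* $U>\zeta_{\rm CB}$. In view of Eq. (1), the order helps exactly when enclosing all of $\mathcal K$ takes a larger relative-entropy ball than enclosing any two of its points.

A few examples show the range of behavior.

- For two outcomes, $\mathcal K$ is a segment and $U=\zeta_{\rm CB}$ by convexity. A noisy Stern-Gerlach apparatus thus gains nothing.
- The noisy trine $(1-\epsilon)E_k+\epsilon\mathbb 1/3$ has $\zeta_{\rm CB}\le\log3$ and $U\ge\frac13\log(1/\epsilon)-\log3$. The ratio $\zeta_{\rm ord}/\zeta_{\rm CB}$ is therefore unbounded even among qubit detectors with three invertible elements.
- For $E_k=(1-\epsilon)|k\rangle\langle k|+\epsilon\mathbb 1/m$ on $\mathbb C^m$, taking $R$ uniform and $\alpha=1/2$ gives $\zeta_{\rm ord}\le\frac12\log(m/\epsilon)$. On the other hand $U\ge(1-\frac1m)\log(1/\epsilon)-\log m$. So orders $\alpha<1$ are needed in Eq. (3), and the factor $1/2$ in Eq. (6) is sharp.

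The covariant POVM $\{d\,|u\rangle\langle u|\,du\}$ has a continuum of outcomes, and we treat it separately in the appendix. Its fixed-order rate is $\log(4/\pi)\approx0.242$ for every $d\ge2$, whereas

$$
\lim_{n\to\infty}-\frac1n\log p_n=\kappa_d:=\sum_{j=1}^{d-1}\frac1j-\log d . \tag{7}
$$

This equals $1-\log2\approx0.307$ for a qubit and tends to Euler's constant $0.577\ldots$ for large $d$.

For finite $n$ the trine is an instance of a general rule: *$p_n=0$ for some $n$ if and only if every $E_k$ is singular, and then $n=O(m^2\log^2m)$ suffices.* If $E_k$ is invertible, the string $(k,\dots,k)$ is possible under both hypotheses. The other direction follows from the hat guessing game of Butler *et al.* [10]. Two groups of players wear hats of $m$ colors, and each player guesses their own color from the colors in the other group. Alon *et al.* [11, Prop. 4.3] give a strategy for $O(m^2\log^2m)$ players in which someone is always right.

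Identify players with detectors and colors with readings. Under $H_0$ Alice uses the first group with arbitrary inputs. At each detector of the second group she then excludes that player's guess, which she can do because every $E_k$ has a kernel. Under $H_1$ the groups exchange roles. A string possible under both hypotheses would make every guess wrong, so there is none.

In summary, the dual Chernoff bound of Ref. [1] withstands entanglement and feedback, but in general it does not withstand a hidden, hypothesis-dependent order of use. Equation (3) is the exact bound that replaces it. We have not treated the Stein and Hoeffding settings. One could also let Alice choose the next detector according to earlier readings. The appendix shows that the rate then lies between $\zeta_{\rm ord}$ and $U\le2\zeta_{\rm ord}$, and that Eq. (7) is unchanged. Its exact value for a general detector remains open.

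---

# Appendix

## Some properties of the rate

For $\mathcal F\subseteq\mathcal K$, let $\zeta_{\rm ord}(\mathcal F)$ be the right-hand side of Eq. (3) with the radii taken over $\mathcal F$.

**Lemma 1.** *The minimum in Eq. (3) is attained, and it equals the infimum over $1/2<\alpha<1$. Moreover, $\zeta_{\rm ord}$ is the supremum of $\zeta_{\rm ord}(\mathcal F)$ over finite sets $\mathcal F\subseteq\mathcal K$ of strictly positive distributions.*

**Proof.** Full-rank states give strictly positive distributions, and these are dense in $\mathcal K$. Choose increasing finite sets $\mathcal F_j$ of them with dense union. Since $D_\gamma(R\|P)$ is lower semicontinuous in $P$, the radii over $\mathcal F_j$ increase to $r_\gamma(R)$.

For $P>0$, the divergence is continuous in $R$, and it is continuous and monotone in $\gamma\in[1/2,\infty]$. It is therefore jointly continuous. The objective in Eq. (3) is thus an increasing limit of continuous functions on a compact set. Its minimum is attained and is the limit of their minima.

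If the objective is finite at $(R,\alpha)$, all $P\in\mathcal K$ are uniformly positive on the support of $R$. Then $r_\gamma(R)$ is continuous in $\gamma\in[1/2,\infty]$, so the endpoints $\alpha=1/2$ and $\alpha=1$ can be approached from inside. ∎

**Lemma 2.** *$\zeta_{\rm ord}>\zeta_{\rm CB}$ if and only if $U>\zeta_{\rm CB}$.*

**Proof.** By Eq. (6) it suffices to show that $\zeta:=\zeta_{\rm ord}<U$ implies $\zeta_{\rm CB}<\zeta$. Take a minimizer $(R,\alpha)$, which must have $\alpha<1$, and a pair $P,Q$ attaining Eq. (1). Equation (4) applies. At $\alpha=1/2$ it holds with $\lambda=1$ and the last term absent.

Let $x$ be the mean of $\xi_P$ under $V_P$, and $y$ that of $\xi_Q$ under $V_Q$. Both are at least $r_\beta-\zeta\ge U-\zeta>0$. Averaging Eq. (4) gives

$$
\begin{aligned}
D(V_P\|P)&\le\zeta-x,& D(V_P\|Q)&\le\zeta+x,\\
D(V_Q\|P)&\le\zeta+y,& D(V_Q\|Q)&\le\zeta-y.
\end{aligned}
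$$

The distribution $(yV_P+xV_Q)/(x+y)$ has relative entropy less than $\zeta$ to both $P$ and $Q$. This is immediate if $V_P=V_Q$, and otherwise follows from strict convexity. Hence $\zeta_{\rm CB}<\zeta$. ∎

The upper bound $U$ also holds when the order depends on earlier readings. Suppose $U<\infty$, let $R$ attain it, and draw $\mathbf k$ from $R^{\otimes n}$. Along the order followed by either strategy, the terms $\log[R(k_i)/P^h_i(k_i)]$ have conditional means at most $U$ and bounded conditional variances. By Chebyshev's inequality for martingales,

$$
\min_hP^h(\mathbf k)\ge R^{\otimes n}(\mathbf k)\,e^{-nU-O(\sqrt n)} \tag{8}
$$

with probability at least $1/2$. Summing over these strings gives the claim.

## Trading information for error probability

This section and the next two prove achievability in Eq. (3). We borrow three ideas: repeated re-encoding from Ahlswede's feedback scheme [12], prediction by multiplicative weights [13], and a price set by the length of a queue [14].

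By Lemma 1 we may fix a finite set $\mathcal F=\{F_x\}\subseteq\mathcal K$ of strictly positive distributions and show that every rate $0<\zeta'<\zeta:=\zeta_{\rm ord}(\mathcal F)$ is achievable. In these three sections all radii refer to $\mathcal F$. Put $G=1+\log m$.

Let $X$ be a random input letter and $K$ a random outcome, with an arbitrary joint law. Let $Y$ be a further variable jointly distributed with $K$, which we think of as a description of $K$. Define

$$
a=\sum_x\Pr(x)D(P_{K|x}\|F_x),\quad b=\sum_y\Pr(y)\,r_1(P_{K|y}),\quad I=I(X;K),\quad I'=I(Y;K).
$$

Here $a$ measures how unlikely the outcomes are given the inputs. The number $b$ measures how unlikely they can be made by someone who knows $Y$ in advance. We always have $b\ge\zeta$, because $r_1\ge\zeta$ everywhere.

**Lemma 3.** *Let $0<\epsilon<\min\{1,\zeta\}$. There are a finite set of prices $\{1,1+\epsilon,1+2\epsilon,\dots,\Lambda\}$ and rational input distributions $\pi_\lambda$ with the following property. For every price $\lambda$ and every law of $(X,K)$ with $X\sim\pi_\lambda$, there is a $Y$ with at most $m+1$ values such that*

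$$
a+b+\lambda(I-I')\ge2\zeta-G\epsilon . \tag{9}
$$

*For $\lambda=1$ we have in addition $I'\ge I$. For $\lambda=\Lambda$ we have $I'=0$ and $a+\Lambda I\ge\zeta-\epsilon$.*

**Proof.** We use the following form of the minimax theorem. If the maximum of finitely many convex functions is at least $c$ on a convex set, then so is some fixed convex combination of them.

First take any $\lambda>1$, with $\alpha=\lambda/(\lambda+1)$ and $\beta=\lambda/(\lambda-1)$. Consider the convex set and the convex functions

$$
\mathcal V=\Big\{v>0:\ \sum_kv_k^{\beta/\alpha}F_x(k)^{1-\beta}\le1\ \ \forall x\Big\},\qquad
\varphi_x(v)=-(\lambda+1)\log\sum_kv_kF_x(k)^{1-\alpha}.
$$

Write $v=(tR)^\alpha$ with $R$ a distribution and $t>0$. The constraint becomes $r_\beta(R)\le-\lambda\log t$, and $\varphi_x(v)=D_\alpha(R\|F_x)-\lambda\log t$. Hence $\max_x\varphi_x\ge2\zeta$ on $\mathcal V$. The differences $\varphi_x-\varphi_{x'}$ are uniformly bounded, so the minimax theorem yields a rational $\pi_\lambda$ with $\sum_x\pi_\lambda(x)\varphi_x\ge2\zeta-\epsilon$ on $\mathcal V$.

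Let $H$ denote Shannon entropy, and let $X\sim\pi_\lambda$. Choose $Y$ to maximize $b+\lambda H(K|Y)$. By Carathéodory's theorem $m+1$ values suffice. The maximum is the concave envelope of $r_1+\lambda H$ evaluated at $P_K$. It equals the infimum of $\langle z,P_K\rangle$ over vectors $z$ such that $\langle z,R\rangle\ge r_1(R)+\lambda H(R)$ for all $R$.

By the Gibbs variational principle, this condition on $z$ is equivalent to $\sum_k[e^{-z_k}/F_x(k)]^{1/(\lambda-1)}\le1$ for all $x$. That is, $v=e^{-z/(\lambda+1)}$ belongs to $\mathcal V$. The same principle gives

$$
D(P_{K|x}\|F_x)-\lambda H(P_{K|x})+\langle z,P_{K|x}\rangle\ge\varphi_x(v).
$$

Average over $x$ and take the infimum over $z$. Since $I-I'=H(K|Y)-H(K|X)$, the result is

$$
a+b+\lambda(I-I')\ge2\zeta-\epsilon. \tag{10}
$$

This settles the prices strictly between $1$ and $\Lambda$.

For $\lambda=1$ use the distribution just constructed for $1+\epsilon$. Lowering the price to $1$ in Eq. (10) loses at most $\epsilon\log m$. Now replace $Y$ by $K$. Then $I'$ grows by $H(K|Y)$. The number $b$ grows by at least as much, because $r_1(R)+H(R)\le\sum_kR(k)\max_x\log[1/F_x(k)]$. So Eq. (9) holds, and $I'=H(K)\ge I$.

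For the top price, apply the minimax theorem to $r_1\ge\zeta$. It gives a rational $\pi_\Lambda$ with $\sum_x\pi_\Lambda(x)D(R\|F_x)>\zeta-\epsilon$ for all $R$. On the compact set of laws with $X\sim\pi_\Lambda$ and $a\le\zeta-\epsilon$, the information $I$ never vanishes and is thus bounded away from zero. Hence $a+\Lambda I\ge\zeta-\epsilon$ once $\Lambda$ is large enough. Take $Y$ constant. Then Eq. (9) follows from $b\ge\zeta$. ∎

## Strategies for a single block

**Lemma 4.** *For arbitrarily large $\ell$ there are:*

- *a finite family $\mathcal W$ of adaptive strategies on $\ell$ detectors, all using them in the same order;*
- *a map assigning to each $w\in\mathcal W$ and each string $\mathbf k$ one of $L$ classes $c(w,\mathbf k)$, some of which are called active;*
- *numbers $a_c,b_c\ge0$ and $0<\eta\le1$.*

*They satisfy $\ell^{-1}\log L\to0$ and $L\sqrt\eta\to0$ as $\ell\to\infty$, and have the following properties.*

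*(i) Under $w$, class $c$ occurs with probability at most $e^{-a_c}$.*

*(ii) An inactive class has $a_c\ge\ell\zeta'$. An active class has $b_c\ge\ell\zeta'$ and $a_c+b_c\ge2\ell\zeta'$.*

*(iii) For each active $c$, the strings that can have class $c$ are covered by $N_c$ disjoint cells. Each cell has probability at most $e^{-b_c}$ under some product input.*

*(iv) For each active $c$ and each $\mathbf k$, the fraction of $w\in\mathcal W$ with $c(w,\mathbf k)=c$ is at most $\eta/N_c$.*

**Proof.** Split the block into $J$ segments of length $u$, where $u$ is a multiple of the denominators of all the $\pi_\lambda$. We will take $\epsilon$ small, then $J$ large, and finally $u\to\infty$. For every price and joint type, fix a $Y$ as in Lemma 3.

A strategy $w$ is a table that lists an input word of type $\pi_\lambda$ for every segment $j=0,\dots,J-1$ and every price $\lambda$. The family $\mathcal W$ consists of all such tables. Alice keeps a counter, starting at $g_0=0$. In segment $j$ she uses the word for the price $\lambda_j=\lambda(g_j)$, where

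$$
\lambda(g)=\min\big\{\Lambda,\ 1+\epsilon\max\{0,\lceil g/G\rceil\}\big\}.
$$

The joint type of this word and the readings determines $a_j,b_j,I_j,I'_j$. She then sets

$$
g_{j+1}=g_j+\delta+I_j'-I_j,\qquad\delta=\epsilon/\Lambda .
$$

The class is the list of the $J$ joint types, so $L$ is polynomial in $u$. The class determines all counters and prices. We call it active if $\sum_j(I_j-I_j')\ge1$.

We need three standard estimates from the method of types [15]. They hold in each segment, with $o(u)$ terms that are uniform in the type.

1. For a given word, a given joint type occurs with probability at most $e^{-ua}$.
2. For given readings, the fraction of words of type $\pi_\lambda$ that realize this joint type is at most $e^{-uI+o(u)}$.
3. The strings of type $P_K$ can be partitioned into at most $e^{uI'+o(u)}$ cells, each of probability at most $e^{-ub+o(u)}$ under some product input.

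The third is the type covering lemma, applied to a joint type that approximates the law of $(Y,K)$ and has the same $K$-marginal. Each cell consists of strings having that joint type with one word $\mathbf y$. At position $i$ the product input uses a member of $\mathcal F$ attaining $r_1(P_{K|y_i})$.

Multiply these estimates over the segments, using that the entries of a uniformly random table are independent. This proves (i) and (iii), with $a_c=u\sum_ja_j$ and $b_c=u\sum_jb_j-o(u)$. For an active class, $N_c$ times the fraction in (iv) is at most $e^{-u+o(u)}$. So (iv) holds with $\eta=e^{-u/2}$.

It remains to prove (ii). The counter moves by at most $G$ per step, and over such a distance $\lambda(g)$ changes by at most $\epsilon$. When $g_j\le0$ the price is $1$ and the counter increases. Hence $g_j\ge-G$ always, and

$$
\sum_j\lambda_j(g_{j+1}-g_j)\ge\int_0^{g_J}\lambda(g)\,dg-JG\epsilon\ge-G-JG\epsilon .
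$$

Summing Eq. (9) and using $\lambda_j\delta\le\epsilon$, we get

$$
\sum_j(a_j+b_j)\ge J[2\zeta-(2G+1)\epsilon]-G .
$$

Together with $b_j\ge\zeta$, this proves (ii) for active classes.

For an inactive class, let $\tau\le J$ be the least index such that $\lambda_j=\Lambda$ for all $\tau\le j<J$. Then $\tau\ge1$ and $\lambda_{\tau-1}<\Lambda$, so $g_\tau\le g^*:=G\Lambda/\epsilon+G$. Since $I'_j=0$ for $j\ge\tau$,

$$
1>\sum_j(I_j-I_j')=\delta\tau-g_\tau+\sum_{j\ge\tau}I_j .
$$

Both $\delta\tau$ and $\sum_{j\ge\tau}I_j$ are therefore less than $g^*+1$, which does not depend on $J$. The last statement of Lemma 3 gives

$$
\sum_ja_j\ge\Big(J-\frac{g^*+1}\delta\Big)(\zeta-\epsilon)-\Lambda(g^*+1).
$$

This exceeds $J\zeta'$ for small $\epsilon$ and large $J$. ∎

## The forward and backward protocol

Take $B$ blocks of $\ell$ detectors, and ignore any detectors left over. Under $H_0$ Alice visits the blocks in the order $1,\dots,B$, and under $H_1$ in the reverse order. Each of the two strategies runs its own *encoder* and a *predictor* of the other strategy's encoder. We describe the forward encoder and its backward predictor. The other pair is the mirror image.

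A *label* is a pair $(c,S)$ consisting of an active class and one of its cells. It is *true* for a block if the readings of that block lie in $S$, and *false* otherwise. At most $L$ labels are true for any block.

**The encoder.** Its state after block $t$ lies in a finite set $\Omega_t$. The size of $\Omega_t$ is a multiple of $|\mathcal W|$, and we fix a map $w:\Omega_t\to\mathcal W$ with fibers of equal size. The set $\Omega_t$ is the disjoint union of

- an unlabelled copy of $\Omega_{t-1}$;
- for each label $(c,S)$, a set of $\lceil\eta|\Omega_{t-1}|/N_c\rceil$ states carrying that label;
- fewer than $|\mathcal W|$ unlabelled padding states.

If $|\Omega_0|$ is large enough, independently of $B$, then $|\Omega_t|\le(1+2L\eta)|\Omega_{t-1}|$.

Fix the readings $\mathbf k$ of block $t$. By Lemma 4(iv), the states $\omega\in\Omega_{t-1}$ for which $c=c(w(\omega),\mathbf k)$ is active can be mapped injectively into $\Omega_t$, in such a way that each image carries the true label of its class $c$. Fix such an injection for each $t$ and $\mathbf k$.

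The encoder starts in a fixed state $\omega_0$. We say that Alice *writes* in block $t$ if she uses the strategy $w(\omega_{t-1})$. If she writes and the class is active, the encoder applies the injection. In every other case it moves to the unlabelled copy of $\omega_{t-1}$.

These two maps are injective and have disjoint images. Hence $\omega_{t-1}$ is a fixed function of $\omega_t$ and the readings of block $t$, whether or not Alice wrote. We extend this function arbitrarily to all of $\Omega_t$.

**The predictor.** Each element of $\Omega_B$ is a *candidate* for the final state of the encoder. On reaching block $t$, the backward strategy knows the readings of blocks $t+1,\dots,B$. It can thus trace every candidate back to $\Omega_t$. The candidate *announces* the label of the resulting state, if there is one.

All candidates start with weight 1. Put $\theta=\sqrt\eta$. A label is *heavy* if the candidates announcing it hold at least a fraction $\theta$ of the total weight. After the block, candidates that announced a false label get weight zero. Those that announced a true label that was not heavy have their weight multiplied by $1+\theta$.

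**Alice's rule.** If her predictor has no heavy label, she writes. Otherwise she *follows* a heavy label $(c,S)$ with the largest $b_c$, breaking ties in a fixed way. This means that she sends the product input that Lemma 4(iii) provides for $S$.

Both strategies are deterministic functions of their own earlier readings, so they have the form (2). In particular, both can be run on any given string, whichever hypothesis produced it.

**Most blocks are predicted correctly.** Fix any complete string. One candidate is the actual final state of the forward encoder on this string. It announces a label exactly when the forward strategy writes with an active class, and that label is true.

Let $\mu$ count the blocks in which this candidate announces a label that is not heavy. Let $\nu$ count the blocks with a false heavy label. The candidate's final weight is $(1+\theta)^\mu\ge e^{\theta\mu/2}$. In each block the total weight is multiplied by at most $1+L\theta^2$, and by at most $1+L\theta^2-\theta$ if some heavy label is false. Therefore

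$$
e^{\theta\mu/2}\le|\Omega_B|\,e^{L\eta B-\theta\nu}\le|\Omega_0|\,e^{3L\eta B-\theta\nu},
$$

and so $\mu+\nu\le6L\sqrt\eta\,B+O(1)$ as $B\to\infty$.

Call a block *regular* if it is counted in neither $\mu$ nor $\nu$ for either predictor. Every string has at least

$$
B'=(1-12L\sqrt\eta)B-O(1)
$$

regular blocks.

**Bob's test.** Bob runs both strategies on the string that he holds. For each strategy and block he notes one of at most $2L+1$ records, and assigns a cost to it:

| Record | Cost |
|---|---|
| wrote and obtained class $c$ | $a_c$ |
| followed a true label of class $c$ | $b_c$ |
| followed a false label | $0$ |

He accepts the hypothesis whose strategy has the smaller total cost.

In a regular block the two costs add up to at least $2\ell\zeta'$. To see this, suppose first that one strategy writes with an active class $c$. The corresponding label is then heavy for the other strategy, which therefore follows a true label of cost at least $b_c$. The sum is at least $a_c+b_c\ge2\ell\zeta'$. In the remaining case, each strategy either writes with an inactive class or follows a true label. Each then pays at least $\ell\zeta'$, by Lemma 4(ii).

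An error under $H_h$ thus requires the strategy for $H_h$ to have total cost at least $\ell\zeta'B'$. By Lemma 4(i) and (iii), each record of that strategy has probability at most $e^{-\text{cost}}$ under $H_h$, conditioned on its earlier readings. A union bound over the sequences of records gives

$$
p_{\ell B}\le(2L+1)^Be^{-\ell\zeta'B'} .
$$

Letting $B\to\infty$, we find

$$
\liminf_{n\to\infty}-\frac1n\log p_n\ge(1-12L\sqrt\eta)\,\zeta'-\frac{\log(2L+1)}\ell .
$$

The right-hand side tends to $\zeta'$ as $\ell\to\infty$. This completes the proof of Eq. (3). ∎

## Covariant measurements

Here we prove Eq. (7). Let $du$ be the uniform probability measure on unit vectors. A state $\rho$ gives the outcome density $t_\rho(u)=d\langle u|\rho|u\rangle$. For a pure state, $t/d$ has the Beta$(1,d-1)$ law. Hence, for $|p|\le1/2$,

$$
f_0(p):=-\frac1p\log\int t^p\,du=-\log d+\frac1p\sum_{j=1}^{d-1}\log\Big(1+\frac pj\Big),
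$$

with $f_0(0)=-\int\log t\,du=\kappa_d$. Since $\log\frac{1+x}{1-x}\ge2x$ for $0\le x<1$,

$$
f_0(p)+f_0(-p)\ge2\kappa_d . \tag{11}
$$

For the converse, convexity gives $-\int\log t_\rho\,du\le\kappa_d$ for every $\rho$. If $\psi$ is a top eigenvector of $\rho$, then $|\langle u|\psi\rangle|^2\le t_\rho\le d$. So $\log t_\rho$ has a uniformly bounded second moment. The argument for Eq. (8), with $R=du$, bounds the rate by $\kappa_d$. It allows the order to depend on the readings.

For achievability, let Alice use the states $(1-\epsilon)|\psi\rangle\langle\psi|+\epsilon\mathbb 1/d$. Write $t_\psi$ for their densities, and define $f_\epsilon$ from them as above. For any density $R$ and any finite $\gamma\ne1$, the average over $\psi$ of $\int R^\gamma t_\psi^{1-\gamma}du$ equals $\int R^\gamma du\int t_\psi^{1-\gamma}du$. Therefore

$$
\max_\psi D_\gamma(R\|t_\psi)\ge D_\gamma(R\|1)+f_\epsilon(1-\gamma)\ge f_\epsilon(1-\gamma).
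$$

Now merge the outcomes into finitely many cells on each of which every $t_\psi$ varies by a factor of at most $e^\epsilon$. This is possible because the $t_\psi$ are equicontinuous and at least $\epsilon$. For $R$ constant on cells, the merging changes each divergence by at most $\epsilon$.

Put $p=1-\alpha\in(0,1/2)$. Since $\beta\ge1+p$, the resulting finite detector satisfies

$$
r_\alpha(R)+r_\beta(R)\ge f_\epsilon(p)+f_\epsilon(-p)-2\epsilon .
$$

As $\epsilon\to0$, the functions $f_\epsilon$ converge pointwise to $f_0$ on $[-1/2,1/2]$, by dominated convergence. They are monotone and $f_0$ is continuous, so the convergence is uniform. Equations (3) and (11) and Lemma 1 now show that every rate below $\kappa_d$ is achievable. This proves Eq. (7).

Finally, consider the fixed-order rate. By joint concavity, pure states $\psi,\phi$ minimize $\int t_\rho^st_\sigma^{1-s}du$. For them the integral equals $\mathbb E\,|\langle g|\psi\rangle|^{2s}|\langle g|\phi\rangle|^{2-2s}$, where $g$ is a standard complex Gaussian vector. This expression does not depend on $d$, so the qubit value $\log(4/\pi)$ computed in Ref. [1] holds in every dimension $d\ge2$.
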